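# Approximation of game-theoretic explainers using Monte Carlo sampling of gradients: sublinear algorithms and matching lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the Shapley values of $n$ predictors from model outputs takes at least order $n$ evaluations, while backpropagation returns $n$ partial derivatives for the price of a few. We determine how much this helps. For any Lipschitz model, observation and background distribution, $O(\sqrt n\,\varepsilon^{-3})$ gradient evaluations estimate the marginal Shapley values with root mean squared error $\varepsilon\sigma$, where $\sigma$ is the root mean square size of the model's scaled partial derivatives. An unbiased variant needs $O(n^{2/3}\varepsilon^{-2})$ evaluations. We prove that the smaller of these two counts is optimal, up to an absolute constant, among all adaptive randomized algorithms, for accuracies down to $\exp(-cn^{1/3})$. The algorithms and the matching lower bounds extend to quotient Shapley values and to Owen values.

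**keywords**: ML interpretability, Shapley value, coalitional values, Monte Carlo sampling, query complexity

## 1 Introduction

A lender that declines an application on the strength of a model has to say which inputs drove the decision. Similar demands now arise for networks with hundreds of thousands of inputs. The standard answer comes from cooperative game theory. Given a model $f:\mathbb R^n\to\mathbb R$, predictors $X\sim P_X$ and an observation $x^*$, one forms the marginal game
$$v^{ME}(S)=\mathbb E[f(x^*_S,X_{-S})],\qquad S\subseteq N=\{1,\dots,n\},$$
and assigns to each predictor its Shapley value [20]. For grouped predictors one uses the quotient Shapley value or the Owen value [19].

These quantities are sums of exponentially many expectations. Building on [3, 21], Kotsiopoulos, Miroshnikov, Filom and Ravi Kannan [11] sample coalitions and background points jointly, and prove an error of order $K^{-1/2}$ after $K$ iterations. Each iteration costs order $n$ model evaluations, even in their accelerated version. Later estimators reuse every evaluation for all predictors, but their guarantees still require at least order $n$ evaluations [4, 13, 17]. This cannot be avoided with model outputs alone, since a linear model already has $n$ unknown coefficients.

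Backpropagation escapes this count, because it computes the whole gradient at a constant multiple of the cost of $f$ [8]. However, attributions such as integrated gradients [23] converge to a different quantity than the Shapley value [22]. The obstacle is geometric. The game involves only the vertices of the box spanned by $x^*$ and a background point. A marginal contribution is the integral of one partial derivative along an edge, and on that edge the other $n-1$ derivatives need not say anything about the game.

We evaluate gradients on faces of dimension $k+1$, so that each gradient supplies $k+1$ useful numbers. This changes the game by up to $k$ marginal contributions, which is far more than the target accuracy. But the Shapley value maps games, in a suitable mean square norm, to Euclidean vectors with norm at most $\pi$. The resulting error is therefore shared among the $n$ predictors, and $k$ can be of order $\varepsilon\sqrt n$.

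Errors below are measured in units of the gradient size $\sigma$ of Definition 2.2. Put
$$\rho(n,Q)=\min\Big\{1,\ \Big(\frac{n}{Q^2}\Big)^{1/3},\ \frac{n^{2/3}}{Q}\Big\}.$$
We prove the following.

- **(i)** With $Q$ evaluations of $f$ and its gradient, the $n$ marginal Shapley values can be estimated with mean squared error $O(\rho(n,Q))$ per predictor. No smoothness beyond Lipschitz continuity and no independence of the predictors is needed; see Theorem 3.1 and Algorithm 1.
- **(ii)** No adaptive randomized algorithm does better, for any $Q\le\exp(cn^{1/3})$; see Theorem 4.1. Thus, for $\exp(-cn^{1/3})\le\varepsilon\le c$, the query complexity is
$$\Theta\big(\min\{\sqrt n\,\varepsilon^{-3},\ n^{2/3}\varepsilon^{-2}\}\big).$$
Without gradients, the complexity on the same class is $n\varepsilon^{-2}$ up to a logarithm.
- **(iii)** If the partial derivatives are bounded and every value must be accurate to a small constant, the complexity is $n^{2/3}$ up to logarithms; see Theorems 3.1 and 4.2.
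- **(iv)** For $m$ groups, the optimal error of quotient Shapley values is of order $\rho(m,Q)$. For $m$ groups of size $d$, the optimal error of Owen values is of order $\rho(d,Q/m)$; see Corollary 3.1 and Theorem 4.1.

**Structure of the paper.** Section 2 fixes the setting and reviews earlier work. Section 3 constructs the estimators and bounds their errors. Section 4 proves the lower bounds. The Appendix collects three facts about Gaussian vectors.

## 2 Preliminaries

### 2.1 Notation and hypotheses

We write $[d]=\{1,\dots,d\}$, $1_S$ for the indicator vector of $S$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. The letters $c,C$ denote positive absolute constants that may change from line to line. We assume that the expectations defining $v^{ME}$ are finite, and that the model satisfies the following hypothesis.

**(A1)** The function $f$ is locally Lipschitz and comes with a Borel vector field $\nabla f$ such that, for all $x,y\in\mathbb R^n$, we have $\frac{d}{du}f(x+uy)=\langle\nabla f(x+uy),y\rangle$ for almost every $u$.

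This holds for $C^1$ models, and for ReLU networks with $\nabla f$ the output of backpropagation [2].

A *query* at $x\in\mathbb R^n$ returns $f(x)$ and $\nabla f(x)$ exactly. An *algorithm with budget $Q$* makes $Q$ queries. Its query points and its output are Borel functions of a random seed and the earlier answers. It may know $x^*$ and $P_X$, although our algorithms only sample from $P_X$. For an estimate $\hat h$ of $h\in\mathbb R^d$ we put
$$\mathrm{MSE}(\hat h)=\tfrac1d\,\mathbb E|\hat h-h|^2 .$$

### 2.2 Game-theoretic model explainers

A game on $[d]$ is any function $v:2^{[d]}\to\mathbb R$. For a probability measure $\mu$ on $(0,1)$, let $P_\mu$ be the law of the pair $(p,S)$ obtained by drawing $p\sim\mu$ and then putting each player in $S$ independently with probability $p$. We consider semivalues [5] of the following kind.

**(A2)** The game value has the form
$$h_i[v]=\mathbb E_{P_\mu}[v(S\cup\{i\})-v(S\setminus\{i\})],\qquad\text{with}\quad \Lambda:=\int\frac{\mu(dp)}{\sqrt{p(1-p)}}<\infty .$$

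Always $\Lambda\ge2$. The uniform measure gives the Shapley value $\varphi$ [18], with $\Lambda=\pi$. The point mass at $1/2$ gives the Banzhaf value, with $\Lambda=2$.

Let $\mathcal P=\{S_1,\dots,S_m\}$ be a partition of $N$, and let $S_A=\bigcup_{j\in A}S_j$. The *quotient game* on $[m]$ is $A\mapsto v^{ME}(S_A)$.

A *coalitional value* $g$ is specified by a value $h$ and, for each $j$, a random set $A\subseteq[m]\setminus\{j\}$. Its restriction to $S_j$ is $h[v_j]$, where $v_j(T)=\mathbb E_A[v^{ME}(S_A\cup T)]$ for $T\subseteq S_j$. The Owen value $Ow$ takes $h=\varphi$ and lets $A$ be the set of predecessors of $j$ in a uniformly random order. For $m=1$ it is the Shapley value.

The next definition lets us treat all these explainers at once.

**Definition 2.1.** An *extension* of a game $v$ on $[d]$ is a random Lipschitz function $F$ on $[0,1]^d$ with $v(S)=\mathbb E F(1_S)$ for all $S$.

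With $\odot$ denoting the coordinatewise product, the marginal game has the extension
$$F(t)=f\big(X+t\odot(x^*-X)\big).\tag{2.1}$$
Using one common coordinate for each group gives an extension $F^{\mathcal P}$ of the quotient game. Fixing $t=1$ on $S_A$ and $t=0$ outside $S_A\cup S_j$ gives an extension $F_j$ of $v_j$.

By (A1), one query evaluates any of these functions together with its partial derivatives. The $i$-th derivative is correct for almost every $t_i$, whatever the other coordinates are. This is all that we will use.

Let $U$ be uniform on $[0,1]^d$ and independent of $F$. For $S,R\subseteq[d]$, let $T(S,R)$ be the point with coordinates $U_i$ for $i\in R$ and $1_S(i)$ for $i\notin R$. It is a uniform point on a face of dimension $|R|$.

**Definition 2.2.** The *gradient size* $\sigma(F)$ is given by
$$\sigma^2(F)=\max_{s\ge0,\ r\ge1,\ s+r\le d}\ \mathbb E\big[\partial_IF(T(S,R))^2\big],$$
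where $S,R$ are uniformly random disjoint sets of sizes $s,r$, and $I$ is uniform in $R$. For a partition we put $\sigma_{\mathcal P}^2=\frac1n\sum_j|S_j|\,\sigma^2(F_j)$.

Let $(S,R,I)$, with $I\in R$, be any triple that is independent of $(U,F)$ and whose law is invariant under relabeling of the players. Conditioning on $|S\setminus R|$ and $|R|$ gives
$$\mathbb E\big[\partial_IF(T(S,R))^2\big]\le\sigma^2(F).\tag{2.2}$$

**Remark 2.1.** For (2.1) we have $\sigma^2\le\frac1n\sum_i\|\partial_if\|_\infty^2\,\mathbb E(x_i^*-X_i)^2$. By the case $r=1$ and Jensen's inequality, $\sigma^2$ bounds the mean square of a marginal contribution, averaged over the players. Hence $|h[v]|^2\le d\sigma^2$. It also follows that Algorithm 1 of [11] has MSE at most $\sigma^2/K$ after $2nK$ evaluations.

### 2.3 Relevant works

Among methods that use only model outputs, Kernel SHAP [16] and its variants are analyzed in [4, 17]. For bounded games, Li, Yu and Low [13], sharpening [12], obtain Euclidean error $\varepsilon$ from $O(n\varepsilon^{-2})$ evaluations. Fitted surrogate games can reduce the variance further [15, 27]. Lower bounds for exact computation from coalition values are given in [25].

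Among gradient methods, integrated gradients [23] and expected gradients [6] estimate Aumann–Shapley values. Deep SHAP [16] and the method of [1] use layerwise approximations, whose error does not vanish in general. Coalitions and path integrals are combined in [7, 28], and the method of [7] needs separate gradient evaluations for each predictor. We know of no earlier bound of $o(n)$ queries for the Shapley values of general Lipschitz models, and of no lower bound for this problem with gradient queries.

We borrow three ideas. The weights in Lemma 3.1 are those of the average marginal effect [14], sampled from a continuous version of the distribution in [4, 12]. Correcting a surrogate game by sampling the residual is the approach of [27]. Lemma 4.2 is inspired by Vybíral's variant of the Schur product theorem and its use in quadrature lower bounds [9, 26].

## 3 Monte Carlo sampling of gradients for game values

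### 3.1 Sampling for marginal linear game values

Let $h$ satisfy (A2), and let $F$ be an extension of a game $v$ on $[d]$ with $\sigma=\sigma(F)<\infty$. We begin with a known representation of $h$.

**Lemma 3.1.** Let $\nu(dp)=\mu(dp)/(\Lambda\sqrt{p(1-p)})$, let $(p,S)\sim P_\nu$, and put
$$Z_i=\Lambda\,\frac{1_S(i)-p}{\sqrt{p(1-p)}}.$$
Then $\mathbb E[Z_iZ_j]=\Lambda^2\delta_{ij}$, and $h[u]=\mathbb E[u(S)Z]$ for every game $u$. Moreover, every square integrable random variable $Y$ satisfies
$$|\mathbb E[YZ]|^2\le\Lambda^2\,\mathbb E Y^2 .\tag{3.1}$$

*Proof.* Given $p$, the variables $Z_i/\Lambda$ are independent with mean $0$ and variance $1$. This gives the first claim, and (3.1) is Bessel's inequality. Also
$$\mathbb E[u(S)Z_i\mid p]=\Lambda\sqrt{p(1-p)}\ \mathbb E[u(S\cup\{i\})-u(S\setminus\{i\})\mid p].$$
Integrating against $\nu$ gives $h_i[u]$. ∎

**Definition 3.1.** Fix an integer $0\le k\le d-1$.

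- The *gradient sample* $\Gamma\in\mathbb R^d$ is obtained by drawing $(p',S')\sim P_\mu$ and an independent uniform set $R'$ of size $k+1$, and setting
$$\Gamma_i=\frac{d-k}{k+1}\,1_{R'}(i)\,\partial_iF(T(S',R')).$$
- The *correction* is the vector $\Delta Z$. Here $(p,S)$ and $Z$ are as in Lemma 3.1, $R$ is an independent uniform set of size $k$, and
$$\Delta=F(1_S)-F(T(S,R)).$$

All these draws are independent of $(U,F)$.

**Lemma 3.2.** We have $h[v]=\mathbb E\Gamma+\mathbb E[\Delta Z]$, and
$$\mathbb E|\Gamma|^2\le\frac{d^2\sigma^2}{k+1},\qquad |\mathbb E[\Delta Z]|^2\le\Lambda^2k^2\sigma^2,\qquad \mathbb E|\Delta Z|^2\le d\,\Lambda^2k^2\sigma^2 .\tag{3.2}$$

*Proof.* The vector $\Gamma$ has $k+1$ possibly nonzero coordinates, so (2.2) gives the first bound.

For the other two, list $R$ in random order as $I_1,\dots,I_k$, and put $R_l=\{I_1,\dots,I_l\}$. The points $T(S,R_{l-1})$ and $T(S,R_l)$ differ only in coordinate $I_l$. The squared difference of the values of $F$ at these points is therefore at most the integral of $(\partial_{I_l}F)^2$ over the whole unit segment in that direction. This integral is the average of $\partial_{I_l}F(T(S,R_l))^2$ over $U_{I_l}$.

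Conditionally on $(p,|S|)$, the law of $(S,R_l,I_l)$ is invariant under relabeling. So (2.2) and Minkowski's inequality give
$$\mathbb E[\Delta^2\mid p,|S|]\le k^2\sigma^2 .$$
The second bound now follows from (3.1). The third follows because $|Z|^2$ is a function of $(p,|S|)$ with mean $d\Lambda^2$.

It remains to prove the identity. Define the game $\tilde v(S)=\mathbb E F(T(S,R))$, which is finite by the bound on $\Delta$. Lemma 3.1 gives $h[v-\tilde v]=\mathbb E[\Delta Z]$.

If $i\in R$, then $T(S,R)$ does not depend on whether $i\in S$. If $i\notin R$, we apply the fundamental theorem of calculus in coordinate $i$. Thus, for fixed $S$,
$$\tilde v(S\cup\{i\})-\tilde v(S\setminus\{i\})=\frac{d-k}{d}\ \mathbb E\big[\partial_iF(T(S,R\cup\{i\}))\ \big|\ i\notin R\big].$$
The law of $R\cup\{i\}$ given $i\notin R$ is the law of $R'$ given $i\in R'$, and $\mathbb P(i\in R')=(k+1)/d$. Averaging $S$ over $P_\mu$ yields $h_i[\tilde v]=\mathbb E\Gamma_i$. ∎

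**Theorem 3.1.** Let $h$ satisfy (A2), and let $F$ be an extension of a game $v$ on $[d]$ with gradient size $\sigma<\infty$.

**(i)** Let $k=\lfloor(d^2/(\Lambda^2K))^{1/3}\rfloor$. The average $\hat h$ of $K$ independent copies of $\Gamma$ uses $K$ queries and satisfies
$$\mathrm{MSE}(\hat h)\le2\sigma^2\Big(\frac{\Lambda^2d}{K^2}\Big)^{1/3}.$$

**(ii)** Let $k=\lfloor(d/\Lambda^2)^{1/3}\rfloor$. The average $\hat h$ of $K$ independent copies of $\Gamma+\Delta Z$ uses $3K$ queries, is unbiased, and satisfies
$$\mathrm{MSE}(\hat h)\le\frac{4\sigma^2(\Lambda d)^{2/3}}{K}.$$

**(iii)** Suppose $|\partial_iF|\le L$ for all $i$, and let $\varepsilon,\delta\in(0,1/2)$. Then $O((\Lambda d)^{2/3}\varepsilon^{-2}\log(d/\delta))$ queries give an estimate with $\max_i|\hat h_i-h_i[v]|\le\varepsilon L$ with probability at least $1-\delta$.

*Proof.* (i) By Lemma 3.2, the variance and the squared bias together give
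$$\mathrm{MSE}(\hat h)\le\sigma^2\Big(\frac{d}{(k+1)K}+\frac{\Lambda^2k^2}{d}\Big).$$
For the stated $k$, each term in parentheses is at most $(\Lambda^2d/K^2)^{1/3}$.

(ii) Lemma 3.2 gives unbiasedness and
$$\mathbb E|\Gamma+\Delta Z|^2\le d\sigma^2\big(\sqrt{d/(k+1)}+\Lambda k\big)^2.$$
Each term in parentheses is at most $(\Lambda d)^{1/3}$.

(iii) Now $\mathbb E\Gamma_i^2\le dL^2/(k+1)$ and $|\Delta|\le kL$. With $k$ as in (ii), each coordinate of $\Gamma+\Delta Z$ has variance at most $4L^2(\Lambda d)^{2/3}$. By Chebyshev's inequality, an average of $\lceil16(\Lambda d)^{2/3}\varepsilon^{-2}\rceil$ copies misses $h_i[v]$ by more than $\varepsilon L$ with probability at most $1/4$. Take the coordinatewise median of $\lceil8\log(d/\delta)\rceil$ such averages, and apply Hoeffding's inequality and a union bound. ∎

In particular, $\lceil9\sqrt n\,\varepsilon^{-3}\rceil$ gradients estimate the marginal Shapley values with MSE at most $\varepsilon^2\sigma^2$. For the extension (2.1), the procedure is as follows.

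> **Algorithm 1: Monte Carlo sampling of gradients for linear game values**
>
> **Input:** observation $x^*$, model $f$, independent background points $x^{(1)},\dots,x^{(K)}$, integer $k$.
>
> 1. Set $\hat h:=0$. Perform steps 2–4 for each background point $x$.
> 2. Draw $(p',S')\sim P_\mu$ and a uniform set $R'$ of size $k+1$. Set $t:=T(S',R')$, with a fresh $U$.
> 3. Compute $\nabla f$ at $x+t\odot(x^*-x)$. For each $i\in R'$, add $\frac{n-k}{k+1}(x_i^*-x_i)\,\partial_if$ to $\hat h_i$.
> 4. In the unbiased version, also draw $\Delta Z$ with $X=x$ and add it to $\hat h$.
> 5. Return $\hat h/K$.

**Remark 3.1.** The algorithm is nonadaptive, so all queries can be sent as one batch. The choice of $k$ does not depend on $f$, $x^*$ or $\sigma$. Averaging over $x^*$ therefore bounds the mean integrated squared error, with $\sigma^2$ replaced by its mean. Taking $P_X$ to be an empirical distribution covers the empirical marginal game.

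### 3.2 Sampling for quotient game values and coalitional values

**Corollary 3.1.** Let $f$ satisfy (A1), let $h$ satisfy (A2), and let $0<\varepsilon\le1$. The implied constants below depend only on $\Lambda$.

**(i)** With budget $Q$, the quotient game value can be estimated with MSE $O(\sigma^2(F^{\mathcal P})\,\rho(m,Q))$, whatever the group sizes.

**(ii)** A coalitional value can be estimated with MSE at most $\varepsilon^2\sigma_{\mathcal P}^2$ from
$$O\Big(\sum_j\min\big\{|S_j|^{1/2}\varepsilon^{-3},\ |S_j|^{2/3}\varepsilon^{-2}\big\}\Big)=O\big(\sqrt{mn}\,\varepsilon^{-3}\big)$$
queries. If all groups have size $d$, budget $Q$ gives MSE $O(\sigma^2_{\mathcal P}\,\rho(d,Q/m))$.

*Proof.* For a game with $d$ players and a budget $q$, use the best of the zero estimate (Remark 2.1) and the first two estimates of Theorem 3.1. This gives MSE $O(\sigma^2\rho(d,q))$. Apply this to $F^{\mathcal P}$ for (i), and to each $F_j$ for (ii). Finally, $\sum_j|S_j|^{1/2}\le\sqrt{mn}$. ∎

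## 4 Lower bounds for adaptive algorithms

Throughout this section $X=0$ almost surely, $x^*=(1,\dots,1)$, and $\mathcal P$ consists of $m\ge1$ groups of size $d$. Thus $n=md$, and the case $m=1$ concerns the Shapley value. We write $q=Q/m$.

**Theorem 4.1.** There are absolute constants $c>0$ and $d_0$ such that the following holds whenever $d\ge d_0$ and $0<q\le\exp(cd^{1/3})$. Let an algorithm with budget $Q$ estimate the Owen value.

**(i)** There is a $C^\infty$ model with $\sigma_{\mathcal P}\le1$ on which its MSE is at least $c\,\rho(d,q)$.

**(ii)** If $q\le cd/\log d$, this model can be chosen with $|\partial_if|\le1$ everywhere, for all $i$. In this range the bound holds even if queries return derivatives of all orders.

**(iii)** If the algorithm uses no derivatives, the bound in (i) can be replaced by $c$ for $q\le d/2$, and by $cd/(q\log q)$ for $q>d/2$.

**Theorem 4.2.** Let $m=1$ and $n\ge d_0$. Suppose that, on every $C^\infty$ model with all $|\partial_if|\le1$, an algorithm achieves $\max_i|\hat\varphi_i-\varphi_i|\le c$ with probability at least $1/2$. Then its budget is at least $cn^{2/3}/\log n$.

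The corresponding bounds for quotient Shapley values follow from the Shapley case, by letting $f$ depend on one predictor from each group.

In the proofs, $d$ is taken large enough without further mention. We choose the model at random and bound the average error from below. It suffices to obtain $\sigma_{\mathcal P}\le C$ or $|\partial_if|\le C$, because an algorithm $\mathcal A$ can be replaced by $f\mapsto C\mathcal A(f/C)$.

### 4.1 Models that vanish away from low-dimensional faces

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. The function $\omega(u)=\psi(2u)\psi(2-2u)$ equals $1$ on $[1/3,2/3]$ and vanishes outside $(1/6,5/6)$.

Let $1\le k\le\sqrt d$. For $t\in\mathbb R^d$, put $\bar\psi(t)=\frac1d\sum_i\psi(t_i)$ and
$$\chi(t)=\omega(\bar\psi(t))\Big(1-\psi\Big(\frac1k\sum_i\omega(t_i)\Big)\Big),\qquad 
\Omega=\Big\{t:\ \tfrac16\le\bar\psi(t)\le\tfrac56,\ \ \sum_i\omega(t_i)\le k\Big\}.$$
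Then $|\partial_i\chi|\le C/k$, and $\chi$ is supported in the closed set $\Omega$. A point of $\Omega$ has at most $k$ coordinates in $[1/3,2/3]$.

At the vertices, $\chi(1_S)=\beta_{|S|}$, where $\beta_s=\omega(s/d)$. We have $\beta_0=\beta_d=0$ and $\bar\beta:=\frac1d\sum_s\beta_s\ge1/4$. For a function $G$ on $\mathbb R^d$, we write $\varphi[\beta G]$ for the Shapley value of the game $S\mapsto\beta_{|S|}G(1_S)$.

**Lemma 4.1.** To any $G_1,\dots,G_m\in C^\infty(\mathbb R^d)$ one can associate a $C^\infty$ model $f$ with the following properties.

**(a)** $F_j=\chi G_j$. In particular, the restriction of $Ow$ to $S_j$ is $\varphi[\beta G_j]$.

**(b)** Near any point $t=(t^1,\dots,t^m)$, either $f$ vanishes, or $f$ is $G_j(t^j)$ times a fixed function, for one index $j$ with $t^j\in\Omega$. The alternative and the index depend only on $t$.

**(c)** Every first partial derivative of $f$ is bounded by $C\max_{j,i}\big(\|G_j\|_\infty/k+\|\partial_iG_j\|_\infty\big)$.

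*Proof.* Let $\eta=1-\psi(5\bar\psi)\psi(5-5\bar\psi)$. This function equals $1$ at $1_\varnothing$ and $1_{[d]}$, vanishes in a neighborhood of $\Omega$, and has partial derivatives bounded by $C/d$. Put
$$f(t)=\sum_j\chi(t^j)\,G_j(t^j)\prod_{l\ne j}\eta(t^l).$$
The terms are supported in fixed, pairwise disjoint closed sets, which gives (b) and (c). Since $\chi$ vanishes at $1_\varnothing$ and $1_{[d]}$, we get (a). ∎

We record two computations. First, suppose $H(1_S)=\sum_{i\in S}\theta_i$, and let $\bar\theta$ be the mean of the $\theta_i$. Then
$$\varphi_i[\beta H]=\frac1d\sum_{s=0}^{d-1}\Big(\beta_{s+1}\theta_i+(\beta_{s+1}-\beta_s)\frac{s}{d-1}\sum_{l\ne i}\theta_l\Big)=\kappa\,(\theta_i-\bar\theta),\tag{4.1}$$
where $\kappa=d\bar\beta/(d-1)\in[1/4,1]$. Here we used $\sum_ss(\beta_{s+1}-\beta_s)=-d\bar\beta$.

Second, for a constant $a\ge1$ let $\tau(u)=ak\tanh(u/(ak))$. Then $|\tau|\le ak$, $|\tau'|\le1$ and $|\tau(u)-u|\le|u|^3/(3a^2k^2)$. By Lemma 3.1, every function $H$ satisfies
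$$\big|\varphi[\beta\,\tau(H)]-\varphi[\beta H]\big|^2\le\frac{\pi^2}{9a^4k^4}\ \mathbb E_{P_\nu}H(1_S)^6 .\tag{4.2}$$

### 4.2 Models with bounded derivatives

*Proof of Theorem 4.1(ii).* Let $b=\lceil(16q^2/d)^{1/3}\rceil$ and $k=\sqrt{d/b}$. Then
$$1\le k\le\sqrt d,\qquad Qk\le nb/4,\qquad 1/b\ge c\rho(d,q).$$

For $l\in[b]$, let $\psi_l(u)=\psi(3b(u-\frac13)-l+1)$. These functions rise from $0$ to $1$ on pairwise disjoint closed intervals $J_l\subset(1/3,2/3)$. Take independent uniform signs $\xi_{il}$ for $i\in N$ and $l\in[b]$, and put
$$H_j(t)=\frac1b\sum_{i\in S_j}\sum_{l}\xi_{il}\psi_l(t_i),\qquad G_j=\tau(H_j),\qquad\theta_i=\frac1b\sum_l\xi_{il}.$$
Let $f$ be the model of Lemma 4.1. It satisfies $|\partial_if|\le Ca$.

For each $S$, the number $bH_j(1_S)$ is a sum of at most $db$ independent signs, so $\mathbb EH_j(1_S)^6\le15k^6$. The mean of $\theta$ over a group has variance $1/(db)$. Hence (4.1) and (4.2) give
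$$\mathbb E|Ow-\kappa\theta|^2\le C\,\frac nb\Big(\frac1d+\frac1{a^4}\Big).\tag{4.3}$$

By Lemma 4.1(b), the function $f$ near a query point is determined by two pieces of information:

- the at most $k$ signs $\xi_{il}$ with $i\in S_j$ and $t_i\in J_l$;
- one integer in $[-db,db]$, namely the sum of the remaining terms of $bH_j$, which are locally constant.

Fix the seed of the algorithm. For a fixed list $w$ of $Q$ such integers, let $\hat g^w$ be the output when the algorithm receives the true signs but the integers in $w$. We set it to $0$ if it is undefined. This run reads at most $nb/4$ signs and nothing else. Given what it reads, the unread signs are independent and uniform. Also, at least $n/2$ predictors have at least $b/2$ unread signs.

A sum of $r\ge1$ signs has atoms at mutual distance at least $2$, each of mass at most $\min\{1/2,r^{-1/2}\}$. It therefore falls in a given interval of length $\sqrt r/4$ with probability at most $1/2$. So each of the above predictors independently has $|\hat g^w_i/\kappa-\theta_i|>1/(12\sqrt b)$ with conditional probability at least $1/2$. By Hoeffding's inequality, at least $n/8$ of them do, except with probability $e^{-n/16}$. Thus, for an absolute constant $c_1>0$,
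$$\mathbb P\big(|\hat g^w-\kappa\theta|^2<c_1n/b\big)\le e^{-n/16}.$$

The true output $\hat g$ equals $\hat g^w$ for one of the $(2db+1)^Q$ lists $w$. If $Q\le cn/\log d$, a union bound gives $|\hat g-\kappa\theta|^2\ge c_1n/b$ with probability at least $1/2$.

Now fix $a$ to be a large absolute constant. By (4.3) and Markov's inequality, $|Ow-\kappa\theta|^2\le c_1n/(4b)$ with probability at least $3/4$. With probability at least $1/4$ both events occur, and then $|\hat g-Ow|^2\ge c_1n/(4b)$. ∎

*Proof of Theorem 4.2.* Let $k$ be the largest even integer not exceeding $n^{1/3}$, and let $r=k^2$. Choose $\theta$ uniformly among the vectors in $\{0,\pm1\}^n$ with $r$ nonzero entries and sum zero. Put $H(t)=\sum_i\theta_i\psi(t_i)$ and $f=\chi\,\tau(H)$, so that $|\partial_if|\le Ca$.

Permutations that preserve $\theta$ preserve the game, and a permutation that sends $\theta$ to $-\theta$ negates it. By symmetry, the Shapley vector is $\kappa'\theta$ for a number $\kappa'$ independent of $\theta$.

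Given $p$, the variable $H(1_S)=\sum_i\theta_i(1_S(i)-p)$ is a sum of $r$ independent centered terms bounded by $1$. Its sixth moment is thus at most $Ck^6$. By (4.1) and (4.2), $|\kappa'-\kappa|\le C/a^2$, so $\kappa'\ge1/5$ for a large constant $a$. An estimate with maximum error below $1/10$ therefore identifies $\theta$.

Fix the seed, and suppose $Q\le cn^{2/3}/\log n$. Each answer is determined by at most $k$ entries of $\theta$ and an integer in $[-r,r]$. List the entries in the order in which they are first read, and pad the list with zeros to length $\lfloor n/20\rfloor\ge Qk$. It has at most $r$ nonzero terms. Hence the algorithm has at most
$$2^r\Big(\frac{en}{20r}\Big)^r(2r+1)^Q$$
possible outputs. There are at least $(n/r)^r$ vectors $\theta$. The probability of identifying $\theta$ is at most $(e/10)^r(2r+1)^Q$, which is less than $1/2$ for small $c$. ∎

### 4.3 Larger budgets

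For larger budgets, the exact function values would reveal an additive signal. We hide the signal in a random polynomial of high degree. The next lemma shows that such a polynomial can cheaply imitate all linear functions on any set of query points, however those points cluster, while keeping its derivatives there small.

**Lemma 4.2.** Let $z^1,\dots,z^p$ be unit vectors in a Euclidean space $E$, and let $D\ge1$. There is a linear map $\Psi:E^{\otimes(2D+1)}\to E$ with $\|\Psi\|_{HS}^2\le p$ such that $y(z)=\Psi z^{\otimes(2D+1)}$ satisfies
$$y(z^r)=z^r\qquad\text{and}\qquad|y'(z^r)u|\le|u|\quad\text{for all }r\text{ and all }u\perp z^r .$$

*Proof.* Let $P$ be the orthogonal projection onto the span of the tensors $(z^r)^{\otimes(D+1)}$. For $e\in E$, $A\in E^{\otimes D}$ and $B\in E^{\otimes(D+1)}$, define
$$\langle e,\Psi(A\otimes B)\rangle=\langle e\otimes A,PB\rangle .$$
The matrix of $\Psi$ is a rearrangement of that of $P$, so $\|\Psi\|_{HS}^2=\operatorname{rank}P\le p$.

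Let $z=z^r$. Since $P$ fixes $z^{\otimes(D+1)}$, we have $y(z)=z$. For $u\perp z$, let $w$ be the derivative of $z^{\otimes(D+1)}$ in the direction $u$. Then $|w|=\sqrt{D+1}\,|u|$ and $w\perp z^{\otimes(D+1)}$. The product rule gives
$$\langle e,y'(z)u\rangle=D\langle e,z\rangle\langle u,z\rangle+\langle e\otimes z^{\otimes D},Pw\rangle=\langle e\otimes z^{\otimes D},Pw\rangle .$$
The tensor $Pw$ is symmetric and orthogonal to $z^{\otimes(D+1)}$. We may therefore replace $e$ by its component $e^\perp$ orthogonal to $z$, and then symmetrize $e^\perp\otimes z^{\otimes D}$. The resulting tensor has norm $|e^\perp|/\sqrt{D+1}$. Hence $|\langle e,y'(z)u\rangle|\le|e||u|$. ∎

*Proof of Theorem 4.1(i).* By part (ii), we may assume $q\ge d^{3/4}$. Put
$$\bar q=\max\{q,d\},\qquad k=\lceil(d\bar q/q)^{1/3}\rceil,\qquad D=\lceil d/k^2\rceil,\qquad\gamma=k/\sqrt{\bar q}.$$
Then $\gamma^2\ge\rho(d,q)$ and $\gamma^2qk\le8d$. Moreover,
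$$1\le k\le\sqrt d,\qquad\gamma\le1,\qquad k^2D\le2d,\qquad C_0\log\bar q\le D\le d.\tag{4.4}$$
Here $C_0$ can be any prescribed constant, once $c$ is small and $d_0$ is large. Indeed, $D\ge d^{1/6}/4$ when $q\le d$, and $D\ge d^{1/3}/4$ when $q\ge d$.

**Step 1: the random model.** For $\alpha\in\mathbb R^d$, let
$$z(\alpha)=d^{-1/2}(-\cos\alpha_1,\dots,-\cos\alpha_d,\ \sin\alpha_1,\dots,\sin\alpha_d).$$
This is a unit vector, and $\partial_lz$ is orthogonal to $z$ and has length $d^{-1/2}$.

Let $\theta\in\mathbb R^d$ and $\xi\in(\mathbb R^{2d})^{\otimes(2D+1)}$ be standard Gaussian. Let $B,B'$ be smooth centered Gaussian fields on $\mathbb R^d$ with covariance $e^{-|\alpha-\alpha'|^2/2}$. Take all four independent. For a frequency $\lambda\ge1$, to be chosen last, put
$$W(\alpha)=\gamma\sqrt d\sum_{i=1}^d\theta_iz_i(\alpha)+Y(\alpha),\qquad Y(\alpha)=k\langle\xi,z(\alpha)^{\otimes(2D+1)}\rangle+B(\alpha)+\lambda^{-1}B'(\lambda\alpha).$$
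The polynomial will mask the function values, and $B'$ will mask the derivatives. The field $B$ keeps covariance matrices nonsingular.

Let $W_1,\dots,W_m$ be independent copies of $W$. Put $\alpha(t)=(\pi\psi(t_i))_i$ and $G_j(t)=W_j(\alpha(t))$, and let $f$ be the model of Lemma 4.1.

**Step 2: independent points are far apart.** Let $T,T'$ be independent random points, each with exchangeable coordinates. Put $z=z(\alpha(T))$ and $z'=z(\alpha(T'))$. We claim that
$$\mathbb P\big(T,T'\in\Omega,\ |\langle z,z'\rangle|>2/3\big)\le2e^{-cd}.\tag{4.5}$$

Condition on the unordered coordinates of both points, and assume that both lie in $\Omega$. In each point, replace by $0$ the at most $k$ angles that are not $0$ or $\pi$. This changes $\langle z,z'\rangle$ by at most $4k/d$.

The new points correspond to independent uniform sets $S,S'$ with fixed sizes in $[d/6-k,5d/6]$. Their inner product is an affine function of $|S\cap S'|$ with slope $4/d$. Its mean is $(2|S|/d-1)(2|S'|/d-1)$, which has absolute value at most $1/2$. Hoeffding's inequality for sampling without replacement [10] shows that $|S\cap S'|$ deviates from its mean by more than $d/32$ with probability at most $2e^{-cd}$. This proves (4.5).

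**Step 3: $\mathbb E\sigma^2_{\mathcal P}\le C$, uniformly in $\lambda$.** We have
$$|\partial_i(\chi G_j)(t)|\le C\,1_\Omega(t)\big(k^{-1}|W_j|+|\partial_iW_j|\big)(\alpha(t)).$$
Fix a pair $(s,r)$ from Definition 2.2, and write $\mathbb E_{s,r}$ for the average over its point $T$ and index $I$.

Consider first the signal term of $W$. By exchangeability,
$$\mathbb E_{s,r}\Big(\sum_i\theta_i\cos\alpha_i\Big)^2\le2|\theta|^2+\Big(\sum_i\theta_i\Big)^2 .$$
The right side does not depend on $(s,r)$ and has mean $3d$. It enters with the factor $\gamma^2/k^2\le1/d$. The derivative of the signal contributes at most $\gamma^2|\theta|^2/d$, which has mean at most $1$.

Next, let $\Phi(T,I)$ be either $1_\Omega(T)Y(\alpha(T))/k$ or $1_\Omega(T)\partial_IY(\alpha(T))$. For fixed $(T,I)$, this is a centered Gaussian variable of variance at most $C$, because $k^2(2D+1)/d\le5$.

Suppose $|\langle z,z'\rangle|\le2/3$. Differentiating the kernel $k^2\langle z,z'\rangle^{2D+1}$ shows that the polynomial contributes at most $CD(2/3)^{2D-1}$ to the absolute covariance of $\Phi(T,I)$ and $\Phi(T',I')$. The fields $B,B'$ contribute at most $Ce^{-cd}$, since $|\alpha-\alpha'|^2\ge d|z-z'|^2\ge2d/3$.

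For centered jointly Gaussian variables, $\operatorname{Cov}(\Phi^2,\Phi'^2)=2\operatorname{Cov}(\Phi,\Phi')^2$. Together with (4.4) and (4.5), this gives
$$\operatorname{Var}(\mathbb E_{s,r}\Phi^2)\le Ce^{-cD}\le d^{-2}.$$
There are at most $d^2$ pairs $(s,r)$. Therefore
$$\mathbb E\max_{s,r}\mathbb E_{s,r}\Phi^2\le C+\Big(\sum_{s,r}\operatorname{Var}(\mathbb E_{s,r}\Phi^2)\Big)^{1/2}\le C+1,$$
which completes the step.

**Step 4: fixed queries.** To each $\alpha$ assign, in a Borel way, a set $J(\alpha)$ of $k$ indices. We require it to contain $\{l:0<\alpha_l<\pi\}$ whenever that set has at most $k$ elements.

A *design* is a list of $Q$ distinct pairs $(j,\alpha)$. Its *data* are the numbers $W_j(\alpha)$ and $\partial_lW_j(\alpha)$, $l\in J(\alpha)$. Let $V_\lambda$ be the trace of the conditional covariance of $Ow$ given the data. We show that, for every design,
$$\lim_{\lambda\to\infty}V_\lambda\ge\gamma^2n/2144 .\tag{4.6}$$

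As $\lambda\to\infty$, the joint covariance of $Ow$ and the data converges to that of a limiting model. In this model $B'$ is removed, and independent standard Gaussian errors $\zeta$ are added to the observed derivatives.

The covariance of the data is nonsingular, both for finite $\lambda$ and in the limit. Indeed, $B$ has a positive spectral density, so its values and first derivatives at distinct points are linearly independent. Hence $V_\lambda$ converges to the corresponding trace in the limiting model.

The groups are independent, and at least $m/2$ of them receive at most $2q$ points. Consider such a group, with points $\alpha^1,\dots,\alpha^p$. We also condition on $B$, which can only decrease the trace. Up to known shifts, the data and the Owen values of this group are then linear functions $\mathcal O$ and $\mathcal L$ of the standard Gaussian vector $(\theta,\xi,\zeta)$.

Apply Lemma 4.2 to the vectors $z(\alpha^r)$, and put
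$$u_i(\alpha)=\gamma\sqrt d\,\big(z_i(\alpha)-y_i(z(\alpha))\big),\qquad i\in[d].$$
Define a linear map $\Xi$ on $\mathbb R^d$ by
$$\Xi e_i=\Big(e_i,\ \ -\frac{\gamma\sqrt d}{k}\Psi^{\mathsf T}e_i,\ \ \big(-\partial_lu_i(\alpha^r)\big)_{r\le p,\ l\in J(\alpha^r)}\Big).$$
Shifting $(\theta,\xi)$ by the first two blocks adds $u_i$ to $W$, and $u_i$ vanishes at every $\alpha^r$. The third block cancels the change in the observed derivatives. Thus $\mathcal O\Xi=0$.

Lemma 4.2 also gives $\sum_i\partial_lu_i(\alpha^r)^2\le4\gamma^2$. Consequently
$$\|\Xi\|_{HS}^2\le d+\frac{\gamma^2d}{k^2}\,2q+4\gamma^2\cdot2qk\le67d.\tag{4.7}$$

We now bound $\operatorname{tr}(\mathcal L\Xi)=\sum_i\varphi_i[\beta u_i]$ from below, where functions of $\alpha$ are evaluated at $\alpha=\pi1_S$. At these points $\sqrt d\,z_i=2\cdot1_S(i)-1$, so
$$\varphi_i[\beta\sqrt d\,z_i]=\frac1d\sum_{s=0}^{d-1}(\beta_{s+1}+\beta_s)=2\bar\beta\ge\frac12 .$$
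For the terms containing $y_i$, take two independent copies $(S,Z)$ and $(S',Z')$ from Lemma 3.1. By the Cauchy–Schwarz inequality,
$$\Big(\sum_i\varphi_i[\beta y_i]\Big)^2\le\|\Psi\|_{HS}^2\sum_i\big|\varphi_i[\beta z^{\otimes(2D+1)}]\big|^2\le2q\ \mathbb E\big[\beta_{|S|}\beta_{|S'|}\langle Z,Z'\rangle\langle z,z'\rangle^{2D+1}\big].$$
We have $\mathbb E\langle Z,Z'\rangle^2=\pi^4d$, and $\beta_{|S|}\ne0$ implies $1_S\in\Omega$. By Cauchy–Schwarz and (4.5), the right side is at most $Cq\sqrt d\,e^{-cD}$. This is at most $d/16$ when $C_0$ is large. Hence
$$\operatorname{tr}(\mathcal L\Xi)\ge\gamma d/2-\gamma d/4=\gamma d/4.$$
By Lemma A.1(c) and (4.7), the group contributes at least $(\gamma d/4)^2/(67d)=\gamma^2d/1072$ to the trace. Summing over $m/2$ groups proves (4.6).

**Step 5: adaptive queries.** Fix the seed. The derivative $\psi'(t_l)$ vanishes unless $0<\alpha_l(t)<\pi$. By Lemma 4.1(b), each query can therefore be answered from the data of at most one pair $(j,\alpha)$. We reveal those data. If no new pair is needed, we reveal the data of an arbitrary new pair.

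The algorithm thus builds a design adaptively, and its output $\hat g$ is a function of the data $o\in\mathbb R^{Q(k+1)}$. By Lemma A.1(a), $o$ has a density $p_\lambda$. Given $o$, the vector $Ow$ is Gaussian, with covariance trace $V_\lambda(o)$ equal to that of the realized design.

The realized design is a function of $o$ that does not depend on $\lambda$. So $p_\lambda$ converges pointwise to the probability density $p_\infty$ of the data in the limiting model. By (4.6) and Fatou's lemma,
$$\liminf_{\lambda\to\infty}\int1\{V_\lambda(o)>\gamma^2n/3000\}\,p_\lambda(o)\,do\ \ge\ \int p_\infty(o)\,do=1 .$$
A second application of Fatou's lemma, over the seed, gives a finite $\lambda$ for which $V_\lambda(o)>\gamma^2n/3000$ with probability at least $1/2$.

By Lemma A.1(b), we then have $|\hat g-Ow|^2\ge\gamma^2n/6000$ with probability at least $1/24$. By Step 3 and Markov's inequality, $\sigma_{\mathcal P}\le C$ except with probability $1/48$. Both events hold with probability at least $1/48$. So some model with $\sigma_{\mathcal P}\le C$ has MSE at least $c\gamma^2\ge c\rho(d,q)$. ∎

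*Proof of Theorem 4.1(iii).* For $q\le d/2$, take $f(t)=\langle\theta,t\rangle$ with $\theta$ standard Gaussian in $\mathbb R^n$. Then $Ow=\theta$ and $\mathbb E\sigma_{\mathcal P}^2=1$. After $Q\le n/2$ values, the conditional covariance has trace at least $n/2$. Conclude as in the last paragraph of Step 5.

For $q>d/2$, repeat the proof of (i) with $k=\lfloor\sqrt{d/(C_0\log\bar q)}\rfloor$ and with no derivatives in the data. The conditions (4.4) still hold. The inequality $\gamma^2qk\le8d$ was needed only for the third block of $\Xi$, which is now absent. The resulting bound is $c\gamma^2\ge cd/(q\log q)$. ∎

*Conclusion.* Corollary 3.1 and Theorem 4.1 determine, up to absolute constants, the minimax error of Shapley values and of Owen values with equal groups, over models of given gradient size. These are worst-case statements. Estimators without gradients may do better on particular models, and we have not compared the methods numerically. The lower bounds do not cover algorithms that inspect the model's internal structure. For the smaller class with uniformly bounded partial derivatives, our mean squared error bounds match when $q\le cd/\log d$. The sharp rate on that class for larger budgets remains open.

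## Appendix A. Gaussian conditioning

**Lemma A.1.**

**(a)** Let a vector $\Theta$ and a measurable family of possible observations be jointly centered Gaussian. Make finitely many observations, each chosen as a Borel function of the earlier results. Given the results $o$, the law of $\Theta$ is the one it would have if the realized choices had been fixed in advance. If these choices always have a nonsingular covariance matrix $\Sigma(o)$, then the density of the results at $o$ is the $\mathcal N(0,\Sigma(o))$ density evaluated at $o$.

**(b)** If $\Theta$ is a Gaussian vector whose covariance has trace $V$, then $\mathbb P(|\Theta-x|^2\ge V/2)\ge1/12$ for every $x$.

**(c)** Let $w$ be a standard Gaussian vector, and let $\mathcal O,\mathcal L$ and $\Xi\neq0$ be linear maps with $\mathcal O\Xi=0$ and $\mathcal L\Xi$ square. Then the conditional covariance of $\mathcal Lw$ given $\mathcal Ow$ has trace at least $(\operatorname{tr}\mathcal L\Xi)^2/\|\Xi\|_{HS}^2$.

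*Proof.* Part (a) is standard [24, Ch. 6] and follows by induction. Given the earlier results, the next choice is fixed and the family is conditionally Gaussian. Multiplying the successive conditional densities gives the stated density.

For (b), let $\Sigma$ be the covariance and $e=\mathbb E\Theta-x$. The variable $|\Theta-x|^2$ has mean $V+|e|^2$ and variance $2\operatorname{tr}\Sigma^2+4\langle e,\Sigma e\rangle\le2(V+|e|^2)^2$. The Paley–Zygmund inequality gives the claim.

For (c), let $\Pi$ be the orthogonal projection onto $\ker\mathcal O$. The trace in question is $\|\mathcal L\Pi\|_{HS}^2$, and
$$|\operatorname{tr}\mathcal L\Xi|=|\operatorname{tr}\mathcal L\Pi\Xi|\le\|\mathcal L\Pi\|_{HS}\|\Xi\|_{HS}.\qquad∎$$

## References

1. M. Ancona, C. Öztireli, M. Gross. Explaining deep neural networks with a polynomial time algorithm for Shapley value approximation. ICML, 2019.
2. J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.* 188, 2021.
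3. J. Castro, D. Gómez, J. Tejada. Polynomial calculation of the Shapley value based on sampling. *Comput. Oper. Res.* 36, 2009.
4. T. Chen, A. Seshadri, M. J. Villani, et al. A unified framework for provably efficient algorithms to estimate Shapley values. arXiv:2506.05216, 2025.
5. P. Dubey, A. Neyman, R. J. Weber. Value theory without efficiency. *Math. Oper. Res.* 6, 1981.
6. G. Erion, J. D. Janizek, P. Sturmfels, S. M. Lundberg, S.-I. Lee. Improving performance of deep learning models with axiomatic attribution priors and expected gradients. *Nat. Mach. Intell.* 3, 2021.
7. R. Fanale. GRALIS: Fusing coalition and gradient attribution with closed-form conservation error and finite-sample guarantees. arXiv:2605.05480, 2026.
8. A. Griewank, A. Walther. *Evaluating Derivatives*, 2nd ed. SIAM, 2008.
9. A. Hinrichs, D. Krieg, E. Novak, J. Vybíral. Lower bounds for the error of quadrature formulas for Hilbert spaces. *J. Complexity* 65, 2021.
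10. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
11. K. Kotsiopoulos, A. Miroshnikov, K. Filom, A. Ravi Kannan. Approximation of group explainers with coalition structure using Monte Carlo sampling on the product space of coalitions and features. arXiv:2303.10216, 2023.
12. W. Li, Y. Yu. One sample fits all: Approximating all probabilistic values simultaneously and efficiently. NeurIPS, 2024.
13. W. Li, Y. Yu, B. K. H. Low. Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438, 2026.
14. J. Lin, A. Zhang, M. Lécuyer, J. Li, A. Panda, S. Sen. Measuring the effect of training data on deep learning predictions via randomized experiments. ICML, 2022.
15. Z. Liu, K. Lee, Y. Zhang, W. Tang. First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827, 2026.
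16. S. M. Lundberg, S.-I. Lee. A unified approach to interpreting model predictions. NeurIPS, 2017.
17. C. Musco, R. T. Witter. Provably accurate Shapley value estimation via leverage score sampling. ICLR, 2025.
18. G. Owen. Multilinear extensions of games. *Management Sci.* 18, 1972.
19. G. Owen. Values of games with a priori unions. In *Mathematical Economics and Game Theory*, Springer, 1977.
20. L. S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*, Princeton, 1953.
21. E. Štrumbelj, I. Kononenko. Explaining prediction models and individual predictions with feature contributions. *Knowl. Inf. Syst.* 41, 2014.
22. M. Sundararajan, A. Najmi. The many Shapley values for model explanation. ICML, 2020.
23. M. Sundararajan, A. Taly, Q. Yan. Axiomatic attribution for deep networks. ICML, 2017.
24. J. F. Traub, G. W. Wasilkowski, H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.
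25. G. Uribarri, A. Matakos. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.
26. J. Vybíral. A variant of Schur's product theorem and its applications. *Adv. Math.* 368, 2020.
27. R. T. Witter, Y. Liu, C. Musco. Regression-adjusted Monte Carlo estimators for Shapley values and probabilistic values. NeurIPS, 2025.
28. S. Liu et al. A new baseline assumption of integrated gradients based on Shapley value. arXiv:2310.04821, 2023.
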